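# Parameterized approximation schemes for bounded correlation clustering and partial multicut

Claude

*Autonomous unpublished manuscript*

**Abstract** Bounded correlation clustering asks for a clustering of a signed graph that respects separate bounds on false negatives and false positives. We show that either bound can be met exactly while the other is exceeded by a factor of at most $1+\varepsilon$, provided that both can be met and that exponential time in the false negative bound $k$ is allowed. For undirected graphs with positive integer weights and encoding length $N$, we give two randomized algorithms. The first keeps the false negative bound and runs in time $2^{\mathrm{poly}(k/\varepsilon)}N^{O(1)}$. The second keeps the false positive bound and runs in time $2^{\mathrm{poly}(k)}N^{O(1/\varepsilon)}$. The false positive bound may be arbitrarily large. The second algorithm is a parameterized approximation scheme for PARTIAL MULTICUT. Meeting both bounds exactly is W[1]-hard, and the exponent $O(1/\varepsilon)$ is optimal under the randomized Exponential Time Hypothesis.

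**Keywords** Clustering · Partial multicut · Parameterized approximation · Flow augmentation · Sampling

## 1 Introduction

A clustering of a signed graph makes two kinds of errors. A *false negative* is a $+$-edge between two clusters, and a *false positive* is a $-$-edge inside a cluster. CORRELATION CLUSTERING minimizes their sum [4]. Geerts and Ndindi [13] proposed that the user bound them separately, by numbers $\mu_{\rm fn}$ and $\mu_{\rm fp}$. A clustering within both bounds is *valid*.

Their polynomial-time algorithm returns a set $\Delta E$ of edges whose deletion makes some clustering valid. Its analysis [13, inequality (2)] gives

$$w(\Delta E)\le 4\ln(|E^-|+1)\,\big(w(\Delta E_{\rm opt})+\mu_{\rm fp}+\mu_{\rm fn}\big).$$

The two bounds are added together here. Even when a valid clustering exists, the guarantee therefore protects neither of them.

In this paper, we ask how closely the two bounds can be respected individually. We allow exponential time in $k=\mu_{\rm fn}$, but not in $\mu_{\rm fp}$. For $\mu_{\rm fp}=0$ this is the question whether MULTICUT is fixed-parameter tractable, which was settled in [5, 23]. For general $\mu_{\rm fp}$ it is PARTIAL MULTICUT [14, 20]: delete edges of total weight at most $k$ so that a prescribed weight of terminal pairs becomes disconnected. The algorithm must now also decide which pairs to give up.

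Let $\mathrm{OPT}(k)$ be the least false positive weight of a clustering with false negative weight at most $k$. Weights are positive integers written in binary, $N$ is the input length, and $0<\varepsilon\le1$. Our contributions are the following.

- **An exact false negative bound** (Theorem 1). In randomized time $2^{\mathrm{poly}(k/\varepsilon)}N^{O(1)}$ we find a clustering with false negative weight at most $k$ and false positive weight at most $(1+\varepsilon)\mathrm{OPT}(k)$. The separated negative weight is also within a factor $1-\varepsilon$ of its maximum.
- **An exact false positive bound** (Theorem 2). In randomized time $2^{\mathrm{poly}(k)}N^{O(1/\varepsilon)}$ we find a clustering with false negative weight at most $(1+\varepsilon)k$ and false positive weight at most $\mathrm{OPT}(k)$.
- **Lower bounds** (Proposition 1). Under the randomized Exponential Time Hypothesis (ETH), the first running time cannot be made polynomial in $1/\varepsilon$, and the exponent in the second cannot be made $o(1/\varepsilon)$.

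To our knowledge, no parameterized approximation scheme was known for PARTIAL MULTICUT on general graphs, in either direction. The known polynomial-time ratios for the cut weight are $2+\varepsilon$ on trees [24] and $O(\log n)$ in general [14, 20, 25].

*Organization of the paper.* Section 2 illustrates the difficulties. Section 3 states the results and proves the lower bounds. Section 4 solves a colorful version of MULTICUT exactly. Section 5 reduces to that problem by sampling and proves Theorem 1, and Section 6 proves Theorem 2. Related work is discussed in Section 7, and Section 8 concludes.

## 2 Motivating example

*Example 1* Take a cycle $v_0,\dots,v_{2m-1}$ of $+$-edges, $m\ge3$, and the $m$ diameters $v_iv_{i+m}$ as $-$-edges, all of weight one. Halving the cycle separates every diameter, so $\mathrm{OPT}(2)=0$. For each diameter, however, there is an arc that separates all the other diameters but not this one. No proper subset of the $-$-edges can therefore stand in for all of them. Our samples will be large. Only the part of a sample that the optimum gets wrong will be small.

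Now add a $+$-edge $v_0x$ of weight one, $+$-edges $v_0y$ and $yy'$ of weight ten, and $-$-edges $xy$ and $v_0y'$ of huge weight $W$. For $k=3$ the optimum cuts off $x$ and halves the cycle. Its false positive weight is $W$, and it separates negative weight $W+m$. A relative error in either quantity permits an algorithm to ignore the cycle altogether.

The remedy is to account for different edges differently. We charge a penalty when a diameter or $xy$ is kept together, and pay a reward when $v_0y'$ is separated. This only shifts the objective by a constant, but the optimum now has neither penalty nor reward. An algorithm whose error is proportional to penalty plus reward solves the instance exactly. □

Section 5 gives such an algorithm. Section 6 shows how to choose the penalties and rewards in general.

## 3 Clustering with one exact error bound

### 3.1 Problem statement

Let $G=(V,E^+\cup E^-,w)$ be an undirected signed graph with $n$ vertices and positive integer weights. A clustering $\mathcal C$ is a partition of $V$. We write $\mathrm{in}(\mathcal C)$ for the set of vertex pairs inside clusters and $\mathrm{out}(\mathcal C)$ for the remaining pairs. The false negative and false positive weights are $w_{\rm fn}(\mathcal C)$ and $w_{\rm fp}(\mathcal C)$. Thus

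$$\mathrm{OPT}(k)=\min\{w_{\rm fp}(\mathcal C): w_{\rm fn}(\mathcal C)\le k\}.$$

All our algorithms succeed with probability at least $1/2$, which can be amplified by repetition.

**Theorem 1** *Given $G$, $k$ and $\varepsilon$, one can find in randomized time $2^{\mathrm{poly}(k/\varepsilon)}N^{O(1)}$ a clustering $\mathcal C$ with $w_{\rm fn}(\mathcal C)\le k$ and*

$$w_{\rm fp}(\mathcal C)\le \mathrm{OPT}(k)+\varepsilon\min\{\mathrm{OPT}(k),\,w(E^-)-\mathrm{OPT}(k)\}.$$

**Theorem 2** *Given $G$, $k$ and $\varepsilon$, one can find in randomized time $2^{\mathrm{poly}(k)}N^{O(1/\varepsilon)}$ a clustering $\mathcal C$ with $w_{\rm fn}(\mathcal C)\le(1+\varepsilon)k$ and $w_{\rm fp}(\mathcal C)\le\mathrm{OPT}(k)$.*

We make two simplifications. First, we replace a $+$-edge of weight $x$ by $\min\{x,2k+1\}$ parallel unit edges, and call the resulting multigraph $G^+$.

Second, we assume that $G^+$ is connected. Splitting clusters into their connected components does not increase either error, so $-$-edges between components of $G^+$ can be dropped. We then choose one vertex in each component and identify the chosen vertices. This does not change which edge sets disconnect which of the remaining pairs.

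### 3.2 Intractability result

**Proposition 1** *Deciding whether a valid clustering exists is W[1]-hard with parameter $k=\mu_{\rm fn}$. Under the randomized ETH, for no computable $f$ can the guarantee of Theorem 1 be achieved in time $f(k)(N/\varepsilon)^{O(1)}$, or that of Theorem 2 in time $f(k,\varepsilon)N^{o(1/\varepsilon)}$.*

*Proof* Let $(F,k)$ be an instance of INDEPENDENT SET with $m$ vertices. Add two vertices $o,o'$ joined by a $+$-edge of weight $k+1$. Join each $u\in V(F)$ to $o$ by a $+$-edge of weight one, and to $o'$ by a $-$-edge of weight $m-\deg_F(u)$. The edges of $F$ become $-$-edges of weight one.

If $w_{\rm fn}(\mathcal C)\le k$, then the cluster of $o$ contains all vertices except a set $X\subseteq V(F)$ with $|X|\le k$. The separated negative weight is at most $m|X|-|E(F[X])|$, with equality when the vertices of $X$ are singletons. Hence $\mathrm{OPT}(k)\le w(E^-)-km$ if and only if $F$ has an independent set of size $k$.

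The guarantee of Theorem 1 decides this when $\varepsilon=1/(w(E^-)+1)$, and that of Theorem 2 does so when $\varepsilon=1/(k+1)$. INDEPENDENT SET is W[1]-hard and, under ETH, has no $f(k)m^{o(k)}$ algorithm [7]. The reduction in [7] applies equally to randomized algorithms. □

The roles of the two bounds cannot be exchanged in the running time. The case $\mu_{\rm fp}=0$ is MULTICUT, which is APX-hard [8].

## 4 The colorful multicut problem

Let $H$ be a connected multigraph with colored edges. A *cut* is the set of edges between the parts of some partition of $V(H)$. Equivalently, $Z$ is a cut if each of its edges joins two different components of $H-Z$. A union of cuts is a cut. For a set $\tau$ of colors, a *$\tau$-cut* is a cut that has exactly one edge of each color in $\tau$ and no other edges.

We write $\partial A$ for the set of edges with exactly one end in $A$, and $R_s(Z)$ for the vertex set of the component of $H-Z$ that contains $s$. A set $A$ is a *bond side* if both $A$ and its complement are nonempty and connected. Let $[K]=\{1,\dots,K\}$.

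**Problem 1** (COLORFUL MULTICUT) Given $H$, an integer $K$ and a set of vertex pairs, called *requests*, find a $[K]$-cut whose removal disconnects every request.

**Theorem 3** COLORFUL MULTICUT *can be solved in randomized time $2^{\mathrm{poly}(K)}N^{O(1)}$.*

The solution must be a cut, so it cannot be padded with useless edges. This is what will allow us to impose *lower* bounds on the number of separated pairs.

### 4.1 Tools

We use the following results.

- **(F1) Flow augmentation** [16, Theorem 1.1, for minimal cuts]. There is a randomized polynomial-time algorithm that, given $H,s,t,\lambda$, adds edges to $H$ and returns $\lambda$ edge-disjoint $s$–$t$ paths in the enlarged graph, or fails. For each bond side $A$ with $s\in A$, $t\notin A$ and $|\partial A|=\lambda$, the following holds with probability $2^{-O(\lambda\log(\lambda+1))}$: no added edge crosses $A$, and each path contains exactly one edge of $\partial A$.
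- **(F2) Multicut** [23]. A set of at most $K$ edges that disconnects all requests can be found, if one exists, in time $2^{O(K^3)}N^{O(1)}$.
- **(F3) Almost 2-SAT** [26]. Given a 2-CNF formula, an assignment violating at most $K$ clauses can be found, if one exists, in time $2^{O(K)}N^{O(1)}$. Clauses can be made *hard* by repeating them $K+1$ times. The other clauses are *soft*.
- **(F4) $st$-numbering** [19]. If a connected graph has no cut vertex and $s\ne t$, its vertices can be ordered from $s$ to $t$ so that every prefix and every suffix is connected. (Apply [19] after adding the edge $st$.)

In this section, to *guess* means to choose at random. We repeat the whole algorithm to compensate for the probability of guessing correctly.

### 4.2 Encoding families of cuts

Suppose we are given $\tau\subseteq[K]$ and pairs $(S_\ell,T_\ell)$ of disjoint nonempty vertex sets, for $1\le\ell\le m\le2K+1$. Call a family of sets $A_\ell$ with $S_\ell\subseteq A_\ell\subseteq V(H)\setminus T_\ell$ *admissible* if:

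1. every component of $H[A_\ell]$ meets $S_\ell$, and every component of $H-A_\ell$ meets $T_\ell$;
2. any two of the sets are nested or disjoint;
3. $\bigcup_\ell\partial A_\ell$ is a $\tau$-cut.

We describe families of sets by Boolean variables $x_{\ell,u}$, meaning $u\in A_\ell$.

**Lemma 1** *There is a randomized polynomial-time procedure that fails or returns a 2-CNF formula $\Phi$ with the following properties.*

*(a) Every model of $\Phi$ describes sets $A'_\ell$ such that $S_\ell\subseteq A'_\ell\subseteq V(H)\setminus T_\ell$ and $\bigcup_\ell\partial A'_\ell$ is a $\tau$-cut.*

*(b) Each fixed admissible family is a model with probability $2^{-\mathrm{poly}(K)}$. If its sets are pairwise nested, then with that probability $\Phi$ also consists only of constants and implications between variables.*

*(c) For each $\ell$, the procedure also returns at most $K$ sequences of variables, called chains. In every model, each chain reads $1\cdots10\cdots0$ and takes both values. Each $x_{\ell,u}$ is assigned a position in a chain, and has the same value as that position in every model.*

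*Proof* Guess the color set $\tau_\ell\neq\emptyset$ of each $\partial A_\ell$, subject to $\bigcup_\ell\tau_\ell=\tau$. For every two sets, guess which one contains the other, or that they are disjoint.

For each $\ell$, identify $S_\ell$ to a source and $T_\ell$ to a sink. By condition 1, $A_\ell$ becomes a bond side. Apply (F1), and guess which path crosses $\partial A_\ell$ in which color. This gives paths $P_{\ell,c}$ for $c\in\tau_\ell$. Added edges are uncolored.

Suppose all choices succeed, and let $e_c$ be the edge of color $c$ in $\bigcup_\ell\partial A_\ell$. Then $P_{\ell,c}$ lies inside $A_\ell$ before $e_c$ and outside $A_\ell$ after $e_c$.

Let $\Lambda_c$ be the set of edges of color $c$ that lie on all paths $P_{\ell,c}$ with $c\in\tau_\ell$. We prune this list as follows. Consider two indices $\ell,\ell'$ with $c\in\tau_\ell\cap\tau_{\ell'}$. After possibly exchanging them, we have $A_\ell\subseteq\hat A$, where $\hat A$ is $A_{\ell'}$ or its complement. Accordingly, let $\hat P$ be $P_{\ell',c}$ or its reverse, and let $\hat x_u$ be $x_{\ell',u}$ or its negation. Remove $e$ from $\Lambda_c$ if some edge of the original list precedes $e$ on $P_{\ell,c}$ and follows $e$ on $\hat P$.

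The formula has four kinds of clauses.

- The constants $x_{\ell,u}=1$ for $u\in S_\ell$ and $x_{\ell,u}=0$ for $u\in T_\ell$.
- The equality $x_{\ell,u}=x_{\ell,v}$ for each edge $uv$ of $H$ outside $\bigcup_{c\in\tau_\ell}\Lambda_c$.
- For each step from $u$ to $v$ on $P_{\ell,c}$, the implication $x_{\ell,v}\to x_{\ell,u}$. Its converse is added too, unless the step is an edge of $\Lambda_c$.
- For $c,\ell,\ell'$ as above, the equality $x_{\ell,u}=\hat x_u$ for both ends $u$ of every edge of $\Lambda_c$.

In a model, the values along $P_{\ell,c}$ change exactly once, at an edge of $\Lambda_c$. By the last kind of clause, this edge is the same for all $\ell$ with $c\in\tau_\ell$. No other edge lies in $\partial A'_\ell$. This proves (a).

For (c), the chains are the paths. Since $H$ is connected, each vertex is joined to a path vertex by edges on none of the paths, and these edges carry equalities.

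For (b), an edge that precedes $e_c$ on $P_{\ell,c}$ lies inside $A_\ell\subseteq\hat A$, so it precedes $e_c$ on $\hat P$ as well. Hence $e_c$ is never removed, and the first three kinds of clauses hold. The fourth holds for $e_c$, which lies in both $\partial A_\ell$ and $\partial\hat A$. Any other edge $e$ of the list crosses neither set. It could violate the fourth kind only by lying outside $A_\ell$ and inside $\hat A$. In that case $e_c$ precedes $e$ on $P_{\ell,c}$ and follows it on $\hat P$, so $e$ was removed. For a nested family, no variable is negated. □

The *quotient* of a cut $B$ is the graph obtained by contracting each component of $H-B$.

**Lemma 2** *Given $s,v$ and $\tau\subseteq[K]$, there is a randomized polynomial-time procedure that fails or returns a $\tau$-cut. Suppose $B$ is a $\tau$-cut that separates $s$ from $v$ and whose quotient has no cut vertex. Then with probability $2^{-\mathrm{poly}(K)}$ the procedure returns a $\tau$-cut $B'$ with $R_s(B')\subseteq R_s(B)$.*

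*Proof* Order the quotient by (F4), from the component of $s$ to that of $v$. The proper prefixes give a nested admissible family $A_1\subset\dots\subset A_m$, with $m\le K$, $S_\ell=\{s\}$, $T_\ell=\{v\}$ and $A_1=R_s(B)$.

Guess $m$ and apply Lemma 1. A satisfiable formula of constants and implications has a least model, computable in polynomial time. Return $B'=\bigcup_\ell\partial A'_\ell$ for this model. Then $R_s(B')\subseteq A'_1\subseteq A_1$. □

### 4.3 An exact solution for the colorful multicut problem

*Proof of Theorem 3* Assume that $K\ge1$ and that a solution exists.

**Step 1: terminals.** Find a multicut of at most $K$ edges by (F2). Take the ends of its edges, together with the two ends of a guessed edge of the solution. Guess how the solution partitions these vertices, and identify each class to a single vertex. We obtain *terminals* $t_1,\dots,t_r$, with $2\le r\le K+1$, such that every path joining a request contains a terminal. A solution in the new graph is also a solution in the old one.

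Call a $[K]$-cut $Z$ *good* if the sets $R_{t_i}(Z)$ are distinct and none of them contains a request. Good cuts are solutions, and one exists if the guesses were correct. Fix a good cut $Z^*$ for which $\bigcup_iR_{t_i}(Z^*)$ is inclusion-minimal, and put $C_i=R_{t_i}(Z^*)$.

**Step 2: core and holes.** In the quotient of $Z^*$, add an artificial edge between every two of the nodes $C_1,\dots,C_r$. Consider the blocks of this graph, that is, its maximal connected subgraphs without a cut vertex. One block, the *core*, contains all artificial edges. Let $Z_0$ be its set of real edges. We identify each other block with its edge set.

Deleting the edges of a block leaves exactly one of its nodes in each component. Hence $Z_0$ and the other blocks are cuts of $H$ that partition $Z^*$. The quotient of a non-core block is that block itself.

Put $\hat C_i=R_{t_i}(Z_0)$. If a non-core block $B$ contains the node $C_i$, call $I=V(H)\setminus R_{t_i}(B)$ a *hole at $i$*. A hole is connected, contains no terminal and no end of an edge of $Z_0$, and has all its neighbors in $C_i$. The set $\hat C_i$ is the disjoint union of $C_i$ and the holes at $i$.

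**Step 3: candidates for the holes.** Let $I$ be a hole at $i$, with block $B$ and color set $\tau$.

*Claim.* If $B'$ is a $\tau$-cut with $R_{t_i}(B')\subseteq R_{t_i}(B)$, then $I$ is a component of $H-R_{t_i}(B')$.

Indeed, $Z'=(Z^*\setminus B)\cup B'$ is a union of cuts, and so it is a $[K]$-cut. For $j\ne i$ it contains $\partial C_j$. Every edge leaving $C_i$ either belongs to $Z^*\setminus B$ or enters $I$, and $B'$ separates $I$ from $t_i$. Therefore $R_{t_j}(Z')\subseteq C_j$ for all $j$, and $Z'$ is good. By minimality, $C_i=R_{t_i}(Z')\subseteq R_{t_i}(B')$. So the connected set $I$ avoids $R_{t_i}(B')$, while all its neighbors belong to that set. This proves the claim.

For every $i$, every $\tau\subseteq[K]$ and every vertex $v$, run Lemma 2 with $s=t_i$ a total of $Q=2^{\mathrm{poly}(K)}\lceil\log |V(H)|\rceil$ times. When a run returns $B'$ with $v\notin R_{t_i}(B')$, we say that $v$ *nominates* $(i,\tau,I')$, where $I'$ is the component of $H-R_{t_i}(B')$ containing $v$.

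A triple $(i,\tau,I')$ is a *candidate* if every vertex of $I'$ nominates it. We store with it a *certificate*: a $\tau$-cut that separates $I'$ from $t_i$. Each vertex lies in at most $d=r2^KQ$ candidates. By the claim, for suitable $Q$, all holes are candidates with probability at least $1/2$.

**Step 4: disjoint candidates.** Let $\mathcal N$ be an inclusion-minimal set of holes such that none of the sets $D_i=\hat C_i\setminus\bigcup\mathcal N$ contains a request. We call these holes *needed*.

By minimality, each needed hole $I$ at $i$ has a request $\{y,u\}$ with $y\in I$ and $u\in D_i\cup I$. Since $I$ is connected and contains no terminal, $u\in D_i$. Call $u$ the *witness* of $I$. Let $U$ consist of the witnesses and the ends of the edges of $Z^*$. Then $|U|\le3K$.

Guess the color sets of the core and of the other blocks, and the *types* $(i,\tau)$ of the needed holes. Select each candidate of one of these types independently with probability $1/(6Kd)$. With probability at least $\frac12(6Kd)^{-K}$, all needed holes are selected and no other selected candidate meets $U$. Assume that this happens.

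Discard every selected candidate that meets another selected candidate which is not a proper subset of it. The *survivors* are pairwise disjoint. Each needed hole $I$ survives: any other selected candidate meeting $I$ is connected and avoids the ends of $\partial I$, so it is a proper subset of $I$. No survivor contains a witness or an end of an edge of $Z_0$.

**Step 5: the formula.** Order the core by (F4), from $C_1$ to $C_2$, and regard its nodes as components of $H-Z_0$. Consider the family consisting of the proper prefixes and the sets $\hat C_1,\dots,\hat C_r$. For each member, let $S_\ell$ and $T_\ell$ be the terminals inside and outside it. These sets are guessed.

This family is admissible. Any two members are nested or disjoint, and their boundaries have union $Z_0$. Each member and its complement contain terminals and are connected in the core, and artificial edges join only terminal nodes. This gives condition 1.

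Apply Lemma 1, make all clauses of $\Phi$ hard, and write $x_{i,u}$ for the variables of $\hat C_i$. Add the following clauses.

- For each survivor $(i,\tau,I)$, hard equalities between the variables $x_{i,u}$ for $u\in I$. Also add a new variable $z_I$ and one soft clause $x_{i,u}\to z_I$, for some $u\in I$.
- Let $y_{i,u}$ denote $z_I$ if $u$ lies in a survivor $(i,\tau,I)$, and $x_{i,u}$ otherwise. For every $i$ and every request $\{u,v\}$, add the hard clause $\neg y_{i,u}\vee\neg y_{i,v}$.
- For each needed type $(i,\tau)$, add hard clauses expressing condition $(*)$ below.

> $(*)$ There is a request $\{y,u\}$ with $x_{i,y}=x_{i,u}=1$, such that $y$ lies in a survivor of type $(i,\tau)$ and $u$ lies in no survivor.

To express $(*)$, guess the chains of Lemma 1(c) that contain the positions of $y$ and $u$ for the witnessing request. Restrict $(*)$ to requests on these two chains. Let $\xi$ and $\xi'$ be the numbers of ones on the two chains. The restricted condition now says that $(\xi,\xi')$ belongs to a known upward-closed set. For every $(p,p')$ outside that set, add the clause $(\xi>p)\vee(\xi'>p')$. Both literals are variables of the chains, and these clauses express the restricted condition exactly.

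Consider the assignment given by our admissible family, with $z_I=0$ for needed holes and $z_I=x_{i,u}$ for the other survivors. The equalities hold because survivors are connected and avoid the ends of $Z_0$. The request clauses hold because $y_{i,u}=1$ implies $u\in D_i$. The witnesses give $(*)$. Exactly $|\mathcal N|$ soft clauses are violated. So (F3) finds an assignment that satisfies the hard clauses and violates at most $|\mathcal N|$ soft ones.

**Step 6: the solution.** In this assignment, $(*)$ and the request clauses force a violated soft clause for each needed type. There is therefore exactly one for each type. Let $Z$ be the union of:

- the cut described by the model of $\Phi$;
- the certificates of the survivors whose soft clauses are violated;
- an arbitrary $\tau$-cut for the color set $\tau$ of each remaining block.

Cuts of the last kind are found, with high probability, by running Lemma 2 repeatedly on all pairs $s,v$. The color sets partition $[K]$, so $Z$ is a $[K]$-cut.

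Let $u\in R_{t_i}(Z)$. Then $x_{i,u}=1$. If $u$ lies in a survivor $(i,\tau,I)$, its certificate was not used, so its soft clause holds and $z_I=1$. In both cases $y_{i,u}=1$. Thus no $R_{t_i}(Z)$ contains a request, and $Z$ disconnects all requests.

One trial succeeds with probability $2^{-\mathrm{poly}(K)}(\log N)^{-K}N^{-O(1)}$, and its output can be verified. Since $(\log N)^K\le2^{K^2+(\log\log N)^2}$, repetition gives the stated running time. □

## 5 The SampleCut approximation algorithm

Let $a$ and $b$ assign nonnegative integers, written in binary, to the pairs of vertices. They are the penalties and rewards of Example 1. Define

$$\mathrm{score}(\mathcal C)=a(\mathrm{in}(\mathcal C))-b(\mathrm{out}(\mathcal C)),\qquad \mathrm{risk}(\mathcal C)=a(\mathrm{in}(\mathcal C))+b(\mathrm{out}(\mathcal C)).$$

**Theorem 4** *Given a connected multigraph $G^+$ and $a,b,k,\varepsilon$, one can find in randomized time $2^{\mathrm{poly}(k/\varepsilon)}N^{O(1)}$ a clustering $\mathcal C$ that cuts at most $k$ edges and satisfies*

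$$\mathrm{score}(\mathcal C)\le\mathrm{score}(\mathcal C^*)+\varepsilon\,\mathrm{risk}(\mathcal C^*)$$

*for every clustering $\mathcal C^*$ that cuts at most $k$ edges.*

Let $w^-$ be the weight function of the $-$-edges, extended by zero to all pairs. Theorem 1 follows by applying Theorem 4 with $(a,b)=(w^-,0)$ and with $(a,b)=(0,w^-)$, and keeping the better clustering.

A plain uniform-convergence argument would leave about $\mathrm{poly}(k/\varepsilon)\log n$ sampled errors in the optimum. That is too many for Theorem 3. We reduce $\log n$ to $\log\log n$ by viewing pairs as points in the plane.

### 5.1 One-sided samples

Number the vertices in the preorder of a spanning tree of $G^+$. Regard a pair $\{u,v\}$ with $u<v$ as the point $(u,v)\in[n]^2$. A *rectangle* is a product of two intervals.

**Observation 1** *If $\mathcal C$ cuts at most $k$ edges, then $\mathrm{in}(\mathcal C)$ and $\mathrm{out}(\mathcal C)$ each consist of the pairs in at most $\rho=(2k+1)^2$ disjoint rectangles.*

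Indeed, the subtree below each cut tree edge is an interval. The ends of these intervals divide $[n]$ into at most $2k+1$ intervals, each contained in one cluster.

For $0<\delta\le1/10$, put $L=\lceil\log_2n\rceil+1$ and $M=\lceil\delta^{-1}\ln(32L/\delta)\rceil$.

**Lemma 3** *Let $X$ be a multiset of points of $[n]^2$, called atoms, and let $p=2^{-h}$. In polynomial time one can sample multisets $S^\uparrow$ and $S^\downarrow$ of atoms with the following properties.*

*(a) For every outcome and every rectangle $R$,*

$$|S^\uparrow\cap R|\ge(1-\delta)p|X\cap R|-12M,\qquad |S^\downarrow\cap R|\le(1+\delta)p|X\cap R|+12M.$$

*(b) For every fixed $Y\subseteq X$,*

$$\Pr\big[|S^\uparrow\cap Y|\le(1+\delta)^2p|Y|\big]\ge\frac\delta2,\qquad\Pr\big[|S^\downarrow\cap Y|\ge(1-2\delta)p|Y|-M\big]\ge\frac12.$$

*Proof* Let $\xi_1,\xi_2,\dots$ be independent Bernoulli variables of mean $\pi$. For $\theta=\pm\delta$ we have $\mathbb E e^{\theta\xi_j}\le e^{\pi(\theta+\theta^2)}$. Hence $\exp(\theta\sum_{j\le m}(\xi_j-\pi)-\theta^2\pi m)$ is a nonnegative supermartingale, and the maximal inequality gives

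$$\Pr\Big[\exists m:\ \Big|\sum_{j\le m}\xi_j-\pi m\Big|>\delta\pi m+M\Big]\le2e^{-\delta M}.\tag{1}$$

Break ties to obtain a horizontal and a vertical linear order on the atoms. Call $I\times J$ *anchored* if $I$ is a prefix or a suffix of a dyadic interval. Every rectangle is a disjoint union of at most two anchored ones.

*Regular atoms.* Let $X'\subseteq X$, and let $S$ contain each atom of $X'$ independently with probability $\pi$. Fix $z\in X'$ and one of the at most $L$ dyadic intervals containing its first coordinate. The other atoms of $X'$ with first coordinate in this interval fall into four quadrants around $z$. List each quadrant in vertical order, moving away from $z$.

Call $z$ *regular* if every initial segment $Y$ of each of these at most $4L$ lists satisfies

$$\big|\,|S\cap Y|-\pi|Y|\,\big|\le\delta\pi|Y|+M.$$

By (1), $z$ is irregular with probability at most $8Le^{-\delta M}\le\delta/4$. This event is independent of whether $z\in S$.

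We use the following property. Let $R$ be anchored and let $z\in X'\cap R$. The atoms of $X'\cap R$ that come before $z$ in the horizontal order, seen from the anchored side, form two initial segments $Y_1,Y_2$ of the lists of $z$.

*The samples.* Put $X_0=X$. For $i=0,\dots,h$, sample $S_i$ from $X_i$ at rate $p_i=2^ip$, and let $X_{i+1}$ be the set of atoms of $X_i$ that are irregular for this sample. Since $p_h=1$, we have $X_{h+1}=\emptyset$. Let $S^\uparrow$ be the multiset union of the $S_i$, and let $S^\downarrow=S_0\setminus X_1$.

*Proof of (a).* Let $R$ be anchored. If $S^\downarrow\cap R$ is nonempty, apply the property to its last atom, which is regular. This gives

$$|S^\downarrow\cap R|\le1+(1+\delta)p|X\cap R|+2M.$$

Next put $r_i=|X_i\cap R|$. Apply the property to the last regular atom of $X_i\cap R$, if there is one. All $r_i-r_{i+1}$ regular atoms lie in $\{z\}\cup Y_1\cup Y_2$, so

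$$(1-\delta)p_i(r_i-r_{i+1})\le|S_i\cap R|+2M+1.$$

Multiplying by $2^{-i}$ and summing gives $(1-\delta)pr_0\le|S^\uparrow\cap R|+4M+2$. For a general rectangle the additive errors double, and remain at most $12M$.

*Proof of (b).* An atom belongs to $S_i$ with probability at most $(\delta/4)^i2^ip$. Hence $\mathbb E|S^\uparrow\cap Y|\le p|Y|/(1-\delta/2)\le(1+\delta)p|Y|$, and Markov's inequality gives the first bound.

By (1), $|S_0\cap Y|\ge(1-\delta)p|Y|-M$ with probability at least $3/4$. The expected size of $S_0\cap X_1\cap Y$ is at most $\delta p|Y|/4$, so this size is at most $\delta p|Y|$ with probability at least $3/4$. The second bound follows. □

### 5.2 Algorithm SampleCut

Put $\delta=\varepsilon/26$. For each $D\in\{\frac12,1,2,4,\dots\}$, up to the first such value that is at least the total weight of $a$ and $b$, do the following.

1. Set $\eta=\delta D/(12M\rho)$, $p=2^{-\lceil2\log_2n\rceil}$ and $\sigma=p\eta$.
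2. For each pair $e$ with $a(e)\le D$, put $\lceil a(e)/\sigma\rceil$ atoms into a multiset $X_a$. For each pair with $b(e)\le D$, put $\lfloor b(e)/\sigma\rfloor$ atoms into $X_b$.
3. By Lemma 3, sample $S^\uparrow$ from $X_a$ and, independently, $S^\downarrow$ from $X_b$.
4. Build a graph $H$. Its *black* edges are those of $G^+$. Each atom $uv$ of $S^\downarrow$ gives a *red* edge $uv$. Each atom $uv$ of $S^\uparrow$ gives a new vertex $z$, a *blue* edge $zu$ and a request $\{z,v\}$. Each pair with $a(e)>D$ is also a request.
5. For all $k'\le k$ and $\alpha,\beta\le24M\rho/\delta$, search for a cut with exactly $k'$ black, $\alpha$ blue and $\beta$ red edges that disconnects all requests. For each cut $Z$ found, record the clustering of $V$ induced by the components of $H-Z$.

Repeat this $O(1/\delta)$ times, and return the recorded clustering of least score.

To perform step 5, put $K=k'+\alpha+\beta$. Reserve $k'$, $\alpha$ and $\beta$ colors of $[K]$ for the three kinds of edges. Give each edge a random color of its kind, or color $0$ if its kind has none. A fixed solution becomes a $[K]$-cut with probability at least $K^{-K}$, so repeated use of Theorem 3 finds a solution.

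### 5.3 Correctness and approximation guarantee

*Proof of Theorem 4* Fix the clustering $\mathcal C^*$ that minimizes the right-hand side of the guarantee. Write $a^*=a(\mathrm{in}(\mathcal C^*))$ and $b^*=b(\mathrm{out}(\mathcal C^*))$, and consider the least $D$ with $D\ge a^*+b^*$. Then $\mathcal C^*$ separates every pair with $a(e)>D$ and no pair with $b(e)>D$. The rounding in step 2 changes any sum of weights by at most $n^2\sigma\le\delta D$.

Let $k'$ be the number of edges that $\mathcal C^*$ cuts, and put $\alpha=|S^\uparrow\cap\mathrm{in}(\mathcal C^*)|$ and $\beta=|S^\downarrow\cap\mathrm{out}(\mathcal C^*)|$. By Lemma 3(b), with probability at least $\delta/4$,

$$\eta\alpha\le(1+\delta)^2(a^*+\delta D)\le a^*+4\delta D,$$

$$\eta\beta\ge(1-2\delta)(b^*-\delta D)-\delta D\ge b^*-4\delta D.$$

Lemma 3(a) and Observation 1 also give $\eta\beta\le(1+\delta)b^*+\delta D$. So $\alpha,\beta\le2D/\eta=24M\rho/\delta$, and step 5 considers this triple.

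The triple is feasible. To see this, extend $\mathcal C^*$ to $H$: the new vertex $z$ of an atom $uv$ joins the cluster of $u$ if $u$ and $v$ are separated, and forms a singleton otherwise.

Let $\mathcal C$ be the clustering recorded for this triple. It cuts $k'$ edges of $G^+$, separates all pairs with $a(e)>D$, and separates exactly $\beta$ atoms of $S^\downarrow$. At most $\alpha$ atoms of $S^\uparrow$ lie in $\mathrm{in}(\mathcal C)$, because the blue edge of each such atom must be cut. Summing Lemma 3(a) over the rectangles of Observation 1 gives

$$(1-\delta)\,a(\mathrm{in}(\mathcal C))\le\eta\alpha+\delta D,\qquad(1+\delta)\,b(\mathrm{out}(\mathcal C))\ge\eta\beta-\delta D.$$

Hence $a(\mathrm{in}(\mathcal C))\le a^*+7\delta D$ and $b(\mathrm{out}(\mathcal C))\ge b^*-6\delta D$. It follows that $\mathrm{score}(\mathcal C)\le\mathrm{score}(\mathcal C^*)+13\delta D$.

If $\mathrm{risk}(\mathcal C^*)\ge1$, then $D\le2\,\mathrm{risk}(\mathcal C^*)$ and the guarantee follows. Otherwise $D=1/2$, and it follows because scores are integers.

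The number of atoms is polynomial in $n$, $k$ and $1/\varepsilon$, and $K\le\mathrm{poly}(k/\varepsilon)(1+\log L)$. For every constant $c$ we have $(xy)^c\le x^{2c}+y^{2c}$ and $(\log\log n)^{2c}=O(\log n)$. Therefore $2^{\mathrm{poly}(K)}\le2^{\mathrm{poly}(k/\varepsilon)}n^{O(1)}$. □

## 6 Meeting the false positive bound

To prove Theorem 2, we must remove the error of Theorem 4 entirely. We pay for it with the improvement that a few additional cut edges can bring. This requires a split $w^-=a+b$ under which the risk of the optimum is comparable to that improvement.

### 6.1 Locating large bonds

The next lemma says that, up to a few sets with small boundary, there are only few bond sides.

**Lemma 4** *Let $1\le q<\lambda\le k$. In randomized time $2^{\mathrm{poly}(k)}n^{3\lambda/q}N^{O(1)}$ one can list $2^{\mathrm{poly}(k)}n^{3\lambda/q}$ vertex sets with the following property. For each fixed bond side $S$ of $G^+$ with $|\partial S|=\lambda$, with probability at least $1-1/(8k)$, the list contains a set $X\subseteq S$ such that $S\setminus X$ is a disjoint union of at most $\lambda$ sets $Y$ with $|\partial Y|\le2q$.*

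*Proof* For all pairs $s,t$, run (F1) $2^{\mathrm{poly}(k)}$ times. Consider a successful run with $s\in S$ and $t\notin S$.

Orient the $\lambda$ paths from $s$ to $t$. Contract all edges not on the paths, and then all strongly connected components. No edge of $\partial S$ is contracted, since these edges lie on the paths and all point out of $S$. We obtain an acyclic digraph in which each arc lies on exactly one path and each node lies on some path. The set $S$ is a set of nodes closed under predecessors. Number the nodes topologically.

We maintain a predecessor-closed set $X\subseteq S$, initially empty. A *piece* is a weak component of the subgraph induced by $S\setminus X$. The *width* of a set of nodes is the number of paths that meet it. Each path meets $S\setminus X$ in a contiguous segment. So there are at most $\lambda$ pieces, and the boundary of a piece has size at most twice its width.

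While some piece $Y$ has width greater than $q$, do the following. Let $\theta$ be largest such that the nodes of $Y$ numbered at least $\theta$ induce a weak component $Y'$ of width greater than $q$. Let $J$ be the set of paths meeting $Y'$. Add to $X$ all nodes numbered at most $\theta$ on these paths, together with their ancestors. All these nodes lie in $S$, because each path of $J$ has a node in $Y'$.

After this round, let $y\in S\setminus X$ lie on a path of $J$. Its number exceeds $\theta$. The segment of that path between $y$ and $Y'$ shows that $y\in Y'$, and so all paths through $y$ belong to $J$. Repeating this argument along arcs, the whole new piece of $y$ lies in $Y'$ and has numbers greater than $\theta$. By the choice of $\theta$, its width is at most $q$.

Pieces only shrink, so the sets $J$ of different rounds are disjoint. There are thus at most $\lambda/q$ rounds. The final set $X$ is determined by the sequence of pairs $(\theta,J)$, without knowledge of $S$. We list the set given by every such sequence, at most $(n2^\lambda+1)^{\lambda/q}$ sets per run. Finally, $n^2\le n^{2\lambda/q}$ accounts for the choice of $s,t$. □

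### 6.2 Obtaining penalties and rewards

*Proof of Theorem 2* Put $q=\lfloor\varepsilon k/2\rfloor$. If $q=0$, then $k<2/\varepsilon$ and exhaustive search takes time $N^{O(1/\varepsilon)}$. Assume $q\ge1$, so that $k/q\le4/\varepsilon$. Call a clustering *small* if it cuts at most $2q$ edges of $G^+$.

Fix a clustering $\mathcal C^*$ that attains $\mathrm{OPT}(k)$ and has connected clusters. Abbreviate $\mathrm{in}^*=\mathrm{in}(\mathcal C^*)$ and $\mathrm{out}^*=\mathrm{out}(\mathcal C^*)$. Let

$$g=\max\{w^-(\mathrm{in}^*\cap\mathrm{out}(\mathcal C)):\mathcal C\text{ is small}\}.$$

Refining $\mathcal C^*$ by a maximizer gives a clustering $\mathcal C^{**}$ with

$$w_{\rm fn}(\mathcal C^{**})\le k+2q,\qquad w_{\rm fp}(\mathcal C^{**})=\mathrm{OPT}(k)-g.$$

We try all $\gamma\in\{0,1,2,4,\dots\}$ up to $2w(E^-)$, and may therefore assume $g\le\gamma\le2g$.

**Step 1: the large bonds.** For each cluster $C$ of $\mathcal C^*$, every component $S$ of $G^+-C$ is a bond side and a union of clusters. Counted over all pairs $(C,S)$, the boundaries of these sets have total size $\sum_C|\partial C|\le2k$. A pair lies in $\mathrm{out}^*$ exactly when one of these sets splits it.

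For each such $S$ with $|\partial S|>q$, take the set $X$ of Lemma 4. Trying all possibilities for the sizes and the listed sets takes $2^{\mathrm{poly}(k)}n^{6k/q}$ trials. For the other $S$, put $X=\emptyset$. Together, the differences $S\setminus X$ consist of at most $2k$ sets $Y$, each with $|\partial Y|\le2q$. The algorithm knows the sets $X$ but not the sets $Y$.

Let $Q$ be the set of pairs split by no $X$. A pair in $\mathrm{in}^*\setminus Q$ is split by some $X$ but not by its $S$, and hence is split by some $Y$. Similarly, every pair in $\mathrm{out}^*\cap Q$ is split by some $Y$. The first of these facts gives

$$w^-(\mathrm{in}^*\setminus Q)\le2kg.\tag{2}$$

**Step 2: the rewards.** For an integer $m\ge0$, let $\Pi(m)$ be the polytope of functions $b$ supported on $Q$ such that

$$0\le b\le w^-,\qquad b(Q)\ge m,\qquad b(\mathrm{out}(\mathcal C))\le\gamma\ \text{ for all small }\mathcal C.$$

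If $m\le w^-(\mathrm{in}^*\cap Q)$, this polytope contains the restriction of $w^-$ to $\mathrm{in}^*\cap Q$.

We have an approximate separation oracle. Given a rational point $b$, first check the explicit constraints. Then apply Theorem 4, after clearing denominators, with zero penalties, edge bound $2q$ and error $1/2$. If the returned clustering violates its constraint, report that constraint. Otherwise *accept* $b$. An accepted point satisfies

$$b(\mathrm{out}(\mathcal C))\le2\gamma\quad\text{for all small }\mathcal C.\tag{3}$$

We amplify the success probability so that all calls are correct with high probability.

Given a separation oracle for a rational polytope with inequalities of polynomial encoding length, the ellipsoid method finds a point or proves emptiness in oracle-polynomial time [15, Theorem 6.4.1]. Run it on $\Pi(m)$, and stop if a point is accepted. Until then, all answers are valid separating inequalities. So whenever $\Pi(m)$ is nonempty, the run yields a point that satisfies the explicit constraints and (3).

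By binary search, find $m$ such that the run yields a point for $m$ but not for $m+1$. We obtain $b$, supported on $Q$, with $0\le b\le w^-$, satisfying (3) and

$$b(Q)\ge w^-(\mathrm{in}^*\cap Q).\tag{4}$$

**Step 3: the final clustering.** Put $a=w^--b$. Then every clustering satisfies

$$\mathrm{score}(\mathcal C)=w_{\rm fp}(\mathcal C)-b(Q).$$

Each pair in $\mathrm{out}^*\cap Q$ is split by one of the at most $2k$ sets $Y$, so (3) gives $b(\mathrm{out}^*)\le4k\gamma\le8kg$. Using (4) and then (2),

$$\mathrm{risk}(\mathcal C^*)=w^-(\mathrm{in}^*)-b(Q)+2b(\mathrm{out}^*)\le w^-(\mathrm{in}^*\setminus Q)+16kg\le18kg.$$

Passing to $\mathcal C^{**}$ adds at most $g$ to the reward and nothing to the penalty. Hence $\mathrm{risk}(\mathcal C^{**})\le19kg$.

Clear denominators and apply Theorem 4 with edge bound $k+2q$ and error $1/(19k)$. The result $\mathcal C$ satisfies $w_{\rm fn}(\mathcal C)\le k+2q\le(1+\varepsilon)k$ and

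$$w_{\rm fp}(\mathcal C)\le w_{\rm fp}(\mathcal C^{**})+\frac{\mathrm{risk}(\mathcal C^{**})}{19k}\le\mathrm{OPT}(k)-g+g=\mathrm{OPT}(k).$$

We return the best clustering over all trials. There are $2^{\mathrm{poly}(k)}N^{O(1/\varepsilon)}$ trials, and each takes time $2^{\mathrm{poly}(k)}N^{O(1)}$. □

### 6.3 Remarks

Reading the $-$-edges as terminal pairs and trying $k=0,1,2,\dots$ gives the following.

**Corollary 1** PARTIAL MULTICUT *in undirected graphs with positive integer weights has a randomized $(1+\varepsilon)$-approximation that meets the separation requirement exactly. It runs in time $2^{\mathrm{poly}(k)}N^{O(1/\varepsilon)}$, where $k$ is the optimal cut weight.*

We can also return to the deletion objective of [13].

**Corollary 2** *Suppose all weights are one, and an integer $\kappa\ge\mu_{\rm fn}+|\Delta E_{\rm opt}|$ is given. In randomized time $2^{\mathrm{poly}(\kappa/\varepsilon)}N^{O(1/\varepsilon)}$ one can find a set $\Delta E$ whose deletion makes some clustering valid, with*

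$$|\Delta E|\le(1+\varepsilon)|\Delta E_{\rm opt}|+\varepsilon\min\{\mu_{\rm fp},\mu_{\rm fn}\}.$$

*Proof* Making $\mathcal C$ valid takes exactly $\max\{0,w_{\rm fn}(\mathcal C)-\mu_{\rm fn}\}+\max\{0,w_{\rm fp}(\mathcal C)-\mu_{\rm fp}\}$ deletions. Let $\mathcal C^*$ minimize this number. Run Theorems 1 and 2 for all $k\le\kappa$, and keep the best clustering.

For $k=w_{\rm fn}(\mathcal C^*)$, Theorem 1 adds at most $\varepsilon w_{\rm fp}(\mathcal C^*)\le\varepsilon(\mu_{\rm fp}+|\Delta E_{\rm opt}|)$ deletions. Theorem 2 adds at most $\varepsilon k\le\varepsilon(\mu_{\rm fn}+|\Delta E_{\rm opt}|)$. □

## 7 Related work

The two-bound model is due to Geerts and Ndindi [13]. Their algorithm runs in polynomial time for all bounds, so our results do not replace it when $k$ is large. The blue edges in Section 5.2 are the gadget of Demaine et al. [9], as adapted in [13].

PARTIAL MULTICUT was studied by Levin and Segev [20] and by Golovin, Nagarajan and Singh [14], who obtained the ratio $8/3+\varepsilon$ on trees. Mestre [24] improved this to $2+\varepsilon$, and Räcke's decomposition [25] turns such results into $O(\log n)$-approximations for general graphs. Engelberg et al. [10] gave a bicriteria algorithm for maximizing the separated weight under a budget. On stars the problem becomes PARTIAL VERTEX COVER. This connection underlies Proposition 1, and Theorem 1 extends Marx's approximation scheme for that problem [22]. Froese et al. [12] recently proved that CLUSTER EDITING, the case of complete unweighted graphs, is W[1]-hard when parameterized by the number of deletions.

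The closest parameterized results are the exact algorithms for MULTICUT [5, 23] and WEIGHTED MULTICUT [17], in which every request must be separated. Kratsch et al. [18] treat directed cuts with several upper budgets, all included in the parameter.

Section 4 builds on two ideas from this literature. The random selection of candidates adapts the shadow removal of Marx and Razgon [23]. Pruning edges by their order on flow paths, followed by a reduction to Almost 2-SAT, follows Kim et al. [16]. We add the treatment of prescribed colors, where the usual exchange by important separators is not valid. The random coloring in Section 5.2 is color coding [1].

Lemma 3 is a counting variant of the $\log\log$-type nets for rectangles of Aronov, Ezra and Sharir [3], and uses the resampling idea of quasi-uniform sampling [6, 27]. Samples that represent small cuts were introduced for vertex weights by Feige and Mahdian [11] and extended by Anand et al. [2]. Lokshtanov, Saurabh and Surianarayanan [21] combine sampling with an exact parameterized algorithm for MIN $k$-CUT. There the edges of the cut are sampled, whereas we sample the demands and keep the graph intact.

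## 8 Conclusion

When a valid clustering exists, a user can insist on either error bound and lose only a factor $1+\varepsilon$ in the other, in randomized time that is exponential only in the false negative bound and $1/\varepsilon$. Insisting on both is W[1]-hard. Our algorithms are theoretical: we have not optimized the polynomials in the exponents, and we report no experiments. We leave open whether the algorithms can be derandomized, and whether they extend to vertex deletion, where Observation 1 no longer applies.

## References

1. Alon, N., Yuster, R., Zwick, U.: Color-coding. J. ACM 42(4) (1995)
2. Anand, A., Lee, E., Li, J., Saranurak, T.: Approximating small sparse cuts. In: STOC (2024). arXiv:2403.08983
3. Aronov, B., Ezra, E., Sharir, M.: Small-size ε-nets for axis-parallel rectangles and boxes. SIAM J. Comput. 39(7) (2010)
4. Bansal, N., Blum, A., Chawla, S.: Correlation clustering. Mach. Learn. 56 (2004)
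5. Bousquet, N., Daligault, J., Thomassé, S.: Multicut is FPT. SIAM J. Comput. 47(1) (2018)
6. Chan, T.M., Grant, E., Könemann, J., Sharpe, M.: Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In: SODA (2012)
7. Chen, J., Huang, X., Kanj, I.A., Xia, G.: Strong computational lower bounds via parameterized complexity. J. Comput. Syst. Sci. 72(8) (2006)
8. Dahlhaus, E., Johnson, D.S., Papadimitriou, C.H., Seymour, P.D., Yannakakis, M.: The complexity of multiterminal cuts. SIAM J. Comput. 23(4) (1994)
9. Demaine, E.D., Emanuel, D., Fiat, A., Immorlica, N.: Correlation clustering in general weighted graphs. Theor. Comput. Sci. 361 (2006)
10. Engelberg, R., Könemann, J., Leonardi, S., Naor, J.: Cut problems in graphs with a budget constraint. J. Discrete Algorithms 5(2) (2007)
11. Feige, U., Mahdian, M.: Finding small balanced separators. In: STOC (2006)
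12. Froese, V., Kellerhals, L., Sommer, F., Sorge, M., Suchý, O.: Parameterizing cluster editing by the number of deletions. arXiv:2610.27289 (2026)
13. Geerts, F., Ndindi, R.: Bounded correlation clustering. Int. J. Data Sci. Anal. 1, 17–35 (2016)
14. Golovin, D., Nagarajan, V., Singh, M.: Approximating the k-multicut problem. In: SODA (2006)
15. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
16. Kim, E.J., Kratsch, S., Pilipczuk, M., Wahlström, M.: Solving hard cut problems via flow-augmentation. In: SODA (2021). arXiv:2007.09018
17. Kim, E.J., Masařík, T., Pilipczuk, M., Sharma, R., Wahlström, M.: On weighted graph separation problems and flow-augmentation. arXiv:2208.14841 (2022)
18. Kratsch, S., Li, S., Marx, D., Pilipczuk, M., Wahlström, M.: Multi-budgeted directed cuts. arXiv:1810.06848 (2018)
19. Lempel, A., Even, S., Cederbaum, I.: An algorithm for planarity testing of graphs. In: Theory of Graphs, International Symposium (1967)
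20. Levin, A., Segev, D.: Partial multicuts in trees. Theor. Comput. Sci. 369 (2006)
21. Lokshtanov, D., Saurabh, S., Surianarayanan, V.: A parameterized approximation scheme for Min k-Cut. In: FOCS (2020)
22. Marx, D.: Parameterized complexity and approximation algorithms. Comput. J. 51(1) (2008)
23. Marx, D., Razgon, I.: Fixed-parameter tractability of multicut parameterized by the size of the cutset. SIAM J. Comput. 43(2) (2014)
24. Mestre, J.: Lagrangian relaxation and partial cover. In: STACS (2008)
25. Räcke, H.: Optimal hierarchical decompositions for congestion minimization in networks. In: STOC (2008)
26. Razgon, I., O'Sullivan, B.: Almost 2-SAT is fixed-parameter tractable. J. Comput. Syst. Sci. 75(8) (2009)
27. Varadarajan, K.: Weighted geometric set cover via quasi-uniform sampling. In: STOC (2010)
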